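\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defin}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CC}{\textup{\textbf{(C)}}}
\newcommand{\DD}{\textup{\textbf{(D)}}}
\newcommand{\bp}{\noindent\underline{\bf Proof}:\ }
\newcommand{\ep}{\hfill $\Box$\par\medskip}

\begin{document}

\title{A SHORT PROOF OF THE NEUMANN--SCHNEIDER THEOREM ON
GENERAL PRODUCTS OF MATRICES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a sequence of real or complex $n\times n$ matrices and a
submultiplicative norm. Suppose that the amounts by which the norms
exceed $1$ have a finite sum, while the amounts by which they fall
short of $1$ have an infinite sum. Neumann and Schneider showed that
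all general products from the sequence then converge to $0$. We deduce
their theorem from one application of the classical inequality
$t\le e^{t-1}$ and a count of omitted factors. No theorem on infinite
products or on the rearrangement of series is needed. Their sufficient
conditions for convergence on a common invariant subspace and for weak
ergodicity follow.
\end{abstract}

\section{Introduction}
\label{sec1}

Estimating a product of matrices by quantities attached to its
individual factors is an old method in the theory of inhomogeneous
Markov chains, see Hajnal \cite{Hajn58} and Mott and Schneider
\cite{MoSc57}. Such estimates do not depend on the order of the
factors, and so they are suited to {\it general products}, in which
that order is arbitrary. For general products of stochastic matrices
see Seneta \cite[Section 4.6]{Sene81}, and for a wider account of
infinite products of matrices see Hartfiel \cite{Hart02}.

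Our subject is the main theorem of Neumann and Schneider
\cite[Theorem 3.2]{NeSc98}. It asserts that all general products from
a sequence of matrices converge to $0$ if, in some submultiplicative
norm, the excesses of the norms over $1$ are summable and their
deficits below $1$ are not. We give a shorter, self-contained proof
under exactly these hypotheses.

The proof in \cite{NeSc98} has two stages, which correspond to
splitting the product of the norms into an expanding part and a
contracting part. The first stage is a separate boundedness
proposition, and the second shows that the contracting part tends to
$0$. Each stage rearranges a series, passes to a tail, and converts
that tail into an infinite product, by means of two theorems quoted
from Hyslop \cite[Theorems 14 and 51]{Hysl45}. This is the only
argument for the full theorem that we know of in the literature. In
the proof below the product is not split, and neither the proposition
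nor the quoted theorems are used. A single estimate covers the
expanding and the contracting factors together. The permutation and
the passage to a tail are both dealt with by counting the initial
terms of the sequence which the product leaves out.

Our one tool, the inequality $t\le e^{t-1}$, is classical, and it
underlies the usual comparison of infinite products with series.
Multiplying instances of it with $t$ on both sides of $1$ is the idea
of P\'olya's proof of the inequality of the arithmetic and geometric
means, see Steele \cite[Chapter 2]{Stee04}. The closest argument for
matrices known to us is in Bouthat, Doyon, Mashreghi, and
Morneau-Gu\'erin \cite[proof of Theorem 3.5]{BDMM26}, where the same
inequality is applied to factors of norm at most $1$, taken in their
given order. What we add is the observation that this estimate,
together with the count just mentioned, already proves the whole
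theorem.

The paper is arranged as follows. Section \ref{sec2} contains the
definitions. In Section \ref{sec3} we prove the theorem and apply the
proof to matrices with a common invariant subspace. In Section
\ref{sec4} we recover the condition of \cite{NeSc98} for weak
ergodicity.

\section{General Products and Partial Norms}
\label{sec2}

Throughout, $\F$ is $\R$ or $\mathbb{C}$. The notions in this section
are taken from \cite{NeSc98}.

\begin{defin}
\label{general}
{\rm Let $A_1,A_2,\ldots\in\F^{n,n}$, let $\sigma$ be a permutation of
the positive integers, and let $p\ge 0$ be an integer. For $r\ge 1$,
a {\em general product} $C_{p,r}$ is a product of the $r$ matrices
\[
A_{\sigma(p+1)},\ \ldots,\ A_{\sigma(p+r)}
\]
in any order. The order may be chosen afresh for each $r$. We say that
{\em all general products converge to $0$} if
$\lim_{r\to\infty}C_{p,r}=0$ for every $\sigma$, every $p$, and every
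choice of the orders.}
\end{defin}

A {\em matrix norm} is a norm $\mu$ on $\F^{n,n}$ such that
$\mu(AB)\le\mu(A)\mu(B)$. Write $\mu^+(A)=\max(\mu(A),1)$ and
$\mu^-(A)=\min(\mu(A),1)$. The excess and the deficit of $A_i$ are
\[
c_i \ = \ \mu^+(A_i)-1 \qquad\mbox{and}\qquad d_i \ = \ 1-\mu^-(A_i),
\]
so that
\begin{equation}
\label{cd}
\mu(A_i)-1 \ = \ c_i-d_i, \qquad c_i\ge 0, \qquad 0\le d_i\le 1 .
\end{equation}
The hypotheses of the theorem are these:

\begin{description}
\item[\fbox{Condition (C)}] \ The series $\sum_{i=1}^\infty c_i$
converges.
\item[\fbox{Condition (D)}] \ The series $\sum_{i=1}^\infty d_i$
diverges.
\end{description}

The next definition is needed only for the applications.

\begin{defin}
{\rm Let $\nu$ be a norm on $\F^n$ and let $H\ne\{0\}$ be a subspace
invariant under $A\in\F^{n,n}$. The {\em partial norm} of $A$ on $H$
is
\[
\nu^0_H(A) \ = \ \sup_{0\ne x\in H}\frac{\nu(Ax)}{\nu(x)} .
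\]
For a sequence of matrices which leave $H$ invariant, Conditions \CC\
and \DD\ {\em for $\nu^0_H$} are obtained by putting $\nu^0_H$ in
place of $\mu$.}
\end{defin}

\section{Convergence of General Products}
\label{sec3}

Recall that $t\le e^{t-1}$ for every real $t$, since the convex
function $e^{t-1}$ lies above its tangent at $t=1$.

\begin{theorem}
\label{main}
{\rm (Neumann and Schneider \cite[Theorem 3.2]{NeSc98})}
If a sequence $A_1,A_2,\ldots$ in $\F^{n,n}$ satisfies Conditions \CC\
and \DD\ for a matrix norm $\mu$, then all its general products
converge to $0$.
\end{theorem}

\bp
Put $c=\sum_{i=1}^\infty c_i$, which is finite by \CC, and let
$S=\{\sigma(p+1),\ldots,\sigma(p+r)\}$. By submultiplicativity,
the inequality $t\le e^{t-1}$, and \eqref{cd},
\begin{equation}
\label{est}
\mu(C_{p,r}) \ \le \ \prod_{i\in S}\mu(A_i)
\ \le \ \prod_{i\in S}e^{c_i-d_i}
\ \le \ \exp\Big(c-\sum_{i\in S}d_i\Big).
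\end{equation}
Fix $N$. For all large $r$, the set $S$ contains each of
$1,\ldots,N$, except for those among $\sigma(1),\ldots,\sigma(p)$.
There are at most $p$ exceptions, and $0\le d_i\le 1$, so for these
$r$
\begin{equation}
\label{rate}
\mu(C_{p,r}) \ \le \ \exp(c+p-d_1-\cdots-d_N).
\end{equation}
By \DD, the right side is as small as we please when $N$ is large.
\ep

\begin{remark}
{\rm Condition \DD\ enters only in the last line. Under \CC\ alone,
\eqref{est} bounds the norms of all general products by the one
constant $e^c$. Thus the boundedness result
\cite[Proposition 3.1]{NeSc98} comes out as a by-product. The proof is
also quantitative: \eqref{rate} holds as soon as
$p+r\ge\max_{i\le N}\sigma^{-1}(i)$.}
\end{remark}

The same proof gives the version for a common invariant subspace:

\begin{cor}
\label{subspace}
{\rm (\cite[Corollary 3.3]{NeSc98})}
Let $\nu$ be a norm on $\F^n$ and let $A_1,A_2,\ldots\in\F^{n,n}$
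leave a subspace $H\ne\{0\}$ invariant. If the sequence satisfies \CC\
and \DD\ for $\nu^0_H$, then every sequence of general products
satisfies
\[
\lim_{r\to\infty}C_{p,r}x \ = \ 0 \quad\mbox{for all } x\in H .
\]
\end{cor}

\bp
In showing that $\mu(C_{p,r})\to 0$ we used only that $\mu$ is
nonnegative and submultiplicative. On the matrices which leave $H$
invariant, $\nu^0_H$ has both properties, because it is the operator
norm of the restriction to $H$. Hence
$\nu(C_{p,r}x)\le\nu^0_H(C_{p,r})\,\nu(x)\to 0$ for $x\in H$.
\ep

\section{Application to Stochastic Matrices}
\label{sec4}

In this section $n\ge 2$, and a stochastic matrix is a nonnegative
matrix in $\R^{n,n}$ each of whose columns sums to $1$. Such a matrix
preserves the sum of the coordinates of a vector, and so it leaves
invariant the subspace
\[
H \ = \ \{x\in\R^n \ : \ x_1+\cdots+x_n=0\}.
\]
For this $H$ and any norm $\nu$ on $\R^n$, the partial norm $\nu^0_H$
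is known as a {\em coefficient of ergodicity}.

\begin{defin}
{\rm (\cite[Definition 4.2]{NeSc98}) A sequence
$C_{p,1},C_{p,2},\ldots$ of general products of stochastic matrices is
{\em weakly ergodic} if $C_{p,r}x\to 0$ as $r\to\infty$ for each
$x\in H$.}
\end{defin}

\begin{theorem}
\label{weak}
{\rm (\cite[Theorem 4.3]{NeSc98})}
Let $P_1,P_2,\ldots$ be stochastic matrices. Suppose that, for some
coefficient of ergodicity $\nu^0_H$, the sequence satisfies \CC\ and
one of its subsequences satisfies \DD. Then all sequences of general
products from $P_1,P_2,\ldots$ are weakly ergodic.
\end{theorem}

\bp
The deficits are nonnegative, so \DD\ for a subsequence implies \DD\
for the whole sequence. Now apply Corollary \ref{subspace}.
\ep

If $\nu$ is the $\ell_1$ norm, then $\nu(Px)\le\nu(x)$ for every
stochastic $P$, so all the excesses vanish and only \DD\ has to be
checked. Neumann and Schneider attribute this case to Seneta
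\cite[Exercise 4.36]{Sene81}.

\end{document}
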